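\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{mthd}{Method}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cmp}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Contractive Splittings and $n$-Step Pivoting Methods for the
Linear Complementarity Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Projected type and modulus-based iterations for the linear complementarity
problem are usually shown to converge by bounding the error with a nonnegative
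matrix of spectral radius less than one. We prove that under this hypothesis the
problem is solved exactly by one Gaussian elimination with a new pivot rule,
however close to one the spectral radius is. The same $n$ pivots solve, or prove
unsolvable, every equation $x-C|x|=b$ with $\|C\|_\infty\le1$. For general $C$,
elimination was known to work when $\|C\|_\infty<1/2$, and the known linear
pivot bound for $\|C\|_\infty\le r<1$ has a constant exponential in
$(1-r)^{-2}$. We also give a two-sided method that needs at most $n$ pivots
whenever some modulus-based splitting contracts in the $1$-norm. The matrices
with such a splitting are exactly the quotients $Y^{-1}X$ of strictly column
diagonally dominant matrices with positive diagonals and arbitrary off-diagonal
signs. This class can be recognized in polynomial time and strictly contains the
$n$-step class of Pang and Chandrasekaran.
\end{abstract}

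\section{Introduction}\label{sec1}

Free boundary problems, quadratic programs, piecewise linear circuits and many
equilibrium models lead to linear complementarity problems; see \cite{CPS}.
Given $\A\in\R^{n\times n}$ and $\sigma\in\R^n$, the problem LCP$(\sigma,\A)$
asks for $\lambda\in\R^n$ with
\begin{equation}\label{lcp}
\lambda\ge0,\qquad \A\lambda+\sigma\ge0,\qquad \lambda^T(\A\lambda+\sigma)=0 .
\end{equation}
Pivoting methods give the exact solution but may take exponentially many steps.
Splitting methods have cheap steps, but the bounds on their number grow without
limit as the contraction factor tends to one.

Kumar, Deepmala and Das \cite{KDD} take a splitting $\A=\M-\N$, put
$Q=\M+2I+D_\A$ with $D_\A$ the diagonal part of $\A$, and study the projected
type iteration
\[
Q\lambda^{(\eta+1)}=(\N+I+D_\A)\lambda^{(\eta)}
+|(\A-I)\lambda^{(\eta)}+\sigma|-\sigma .
\]
Their convergence theorem for $P$-matrices \cite[Theorem 4.1]{KDD} assumes
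\begin{equation}\label{kdd}
\rho\bigl(|Q^{-1}|\,(|\N+I+D_\A|+|\A-I|)\bigr)<1 .
\end{equation}
The modulus-based iteration of Bai \cite{Bai} uses a positive diagonal matrix
$\Omega$ and $Q=\Omega+\M$. It reads
\begin{equation}\label{bai}
\begin{gathered}
x^{(\eta+1)}=Ux^{(\eta)}+V|x^{(\eta)}|-Q^{-1}\sigma,\\
U=I-Q^{-1}(\Omega+\A),\qquad V=Q^{-1}(\Omega-\A),
\end{gathered}
\end{equation}
and the corresponding hypothesis is
\begin{equation}\label{hyp}
\rho(|U|+|V|)<1 .
\end{equation}
Condition \eqref{kdd} implies \eqref{hyp} with the same $Q$ and $\Omega=I$. We
ask what these hypotheses say about the problem itself: how much work does its
\emph{exact} solution take?

The answer is known for $H_+$-matrices. Pang and Chandrasekaran \cite{PC} showed
that $n$ pivots suffice when $\A$ has an $n$-step vector, and that
$H_+$-matrices have one. A $P$-matrix has such a vector exactly when its
transpose is hidden Minkowski \cite{PC,ML}; for extensions beyond $P$-matrices
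see \cite{ACP}. This does not cover even \eqref{kdd}, as Example \ref{ex2}
shows.

In general, \eqref{hyp} leads to an absolute value equation $x-C|x|=b$ with
$\rho(|C|)<1$. Such an equation can be solved in time polynomial in the bit
length of the data \cite{ZH,survey}. The signed Gaussian elimination of Radons
\cite{Rad} solves it with $n$ pivots if $\|C\|_\infty<1/2$, and in some
structured cases, but can fail at $1/2+\varepsilon$. Radons and Rump \cite{RR}
observe that for $\|C\|_\infty<1$ some $x_i$ has the sign of $b_i$, and that the
obstacle is not knowing which. Newton's method can cycle in this range
\cite{RR}. Recently Chen and Xia \cite{CX} proved that the Gauss--Southwell rule
takes at most $n\,2^{1+4r/(1-r)^2}$ pivots when $\|C\|_\infty\le r<1$. They also
showed that it can cycle at $r=1$, and that Rohn's least-index rule can take
exponentially many pivots for every $r>0$.

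We prove the following.
\begin{enumerate}
\item One Gaussian elimination solves $x-C|x|=b$, or shows that it has no
solution, whenever $C$ has norm at most one in a given weighted maximum norm
(Theorem \ref{elim}). Hence every LCP satisfying \eqref{kdd} or \eqref{hyp} is
solved exactly with $n$ pivots and $O(n^3)$ operations.
\item The bound of $n$ pivots holds on a larger class, namely whenever some
iteration \eqref{bai} contracts in the $1$-norm (Theorems \ref{class} and
\ref{mainlcp}). This removes the sign conditions from the theorem of Pang and
Chandrasekaran. More generally, a separable piecewise linear system with column
diagonally dominant Jacobians needs at most one pivot per breakpoint (Theorem
\ref{path}).
\item Solvability of $x-C|x|=b$ is decided in $O(n^3)$ operations if the powers
of $|C|$ are bounded, and is NP-complete if they may grow linearly (Theorem
\ref{limit}).
\end{enumerate}
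The matrices in the second result are the transposes of the hidden row
diagonally dominant matrices studied in \cite{JT,Mor,MN}. Their handicap can be
exponential in the input length under every diagonal scaling, so the
interior-point bounds of \cite{KMNY,NV} are not polynomial on this class.

Several ingredients are borrowed. The elimination step of our first method is
that of \cite{Rad}; the choice of pivot is new. The second method doubles the
unknowns to remove signs, as Collatz \cite{Col} does for monotonically
decomposable operators and Gremban \cite{Gre} for diagonally dominant linear
systems. It then follows a piecewise linear path in the manner of Katzenelson
\cite{Kat}, and counts pivots by monotonicity as in \cite{PC}.

Section 2 fixes the notation and collects three lemmas. Section 3 derives the
equivalent formulations and states the two methods. Section 4 proves their
finite convergence and examines the boundary cases. Section 5 works through two
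examples, and Section 6 concludes.

\section{Preliminaries}\label{sec2}

Inequalities and absolute values are taken entrywise. We write $e$ for the
vector of ones, $e_j$ for the unit vectors, $\rho$ for the spectral radius,
$x_+=\max(x,0)$ and $x_-=\max(-x,0)$. An \emph{operation} is an exact arithmetic
operation or a comparison.

\begin{defn}
A $Z$-matrix is a square matrix with no positive entry off the diagonal. A
$P$-matrix is one whose principal minors are all positive. The comparison matrix
$\cmp{B}$ has diagonal entries $|b_{jj}|$ and off-diagonal entries $-|b_{ij}|$.
An $H_+$-matrix is a matrix $B$ with positive diagonal and $\cmp{B}^{-1}\ge0$.
\end{defn}

\begin{defn}\cite{PC,CPS}
An \emph{$n$-step vector} of a $P$-matrix $\A$ is a vector $p>0$ with
$\A_{\alpha\alpha}^{-1}p_\alpha>0$ for every nonempty index set $\alpha$.
Equivalently, for every $\alpha$, $p$ is a positive combination of the vectors
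$\A e_j$ $(j\in\alpha)$ and $e_j$ $(j\notin\alpha)$.
\end{defn}

\begin{defn}
The \emph{margin} of $g\in\R^n$ at $j$ is $g_j-\sum_{i\ne j}|g_i|$. A matrix is
\emph{column dominant} if its $j$th column has positive margin at $j$, for all
$j$. We call $\A$ \emph{hidden column dominant} if there is a matrix $Y$ such
that $Y$ and $Y\A$ are column dominant.
\end{defn}

Requiring in addition that $Y$ and $Y\A$ be $Z$-matrices gives the transposed
hidden Minkowski matrices, that is, the class of \cite{PC}; see \cite{ML,MN}.

\begin{defn}
A \emph{separable piecewise linear map} is a map $F(x)=\sum_jf_j(x_j)$, where
each $f_j:\R\to\R^n$ is continuous and affine on each of finitely many closed
intervals, its \emph{pieces}. The derivative of $f_j$ on a piece is a
\emph{slope}. We write $K$ for the total number of breakpoints of
$f_1,\dots,f_n$. The map is \emph{column dominant} if every slope of every $f_j$
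has positive margin at $j$. Its \emph{comparison map} is
$\bar F(x)=\sum_j\bar f_j(x_j)$, where $\bar f_j$ is continuous,
$\bar f_j(0)=0$, and each slope $g$ of $f_j$ is replaced by the vector with
entries $g_j$ at $j$ and $-|g_i|$ at $i\ne j$.
\end{defn}

\begin{lem}\label{nonneg}\textup{\cite{BP}}
Let $T\ge0$. Then $\rho(T)<1$ if and only if $Tv<v$ for some $v>0$. In that case
$(I-T)^{-1}\ge I$, one can take $v=(I-T)^{-1}e$, and $|U|\le T$ implies
$|(I-U)^{-1}|\le(I-T)^{-1}$. Moreover, a $Z$-matrix with positive column sums
has a nonnegative inverse.
\end{lem}

\begin{lem}\label{inj}
Let $F$ be separable piecewise linear, and let every slope of every $f_j$ have
margin at least $\delta$ at $j$. Then $\|F(x)-F(y)\|_1\ge\delta\|x-y\|_1$. In
particular, column dominant maps and matrices are injective.
\end{lem}

\begin{proof}
Put $d=x-y$. Then $F(x)-F(y)=Hd$, where column $j$ of $H$ is a convex
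combination of slopes of $f_j$. The margin is concave, so this column has margin
at least $\delta$. Hence
$\|Hd\|_1\ge\sum_j\bigl(h_{jj}-\sum_{i\ne j}|h_{ij}|\bigr)|d_j|
\ge\delta\|d\|_1$.
\end{proof}

For $T\ge0$, index $i$ \emph{has access} to $j$ if $(T^k)_{ij}>0$ for some
$k\ge0$. A class of mutually accessible indices is \emph{critical} if its
diagonal block has spectral radius one.

\begin{lem}\label{roth}\textup{\cite{Rot}}
Let $T\ge0$ and $\rho(T)\le1$. If one critical class has access to another, then
the eigenvalue $1$ has a Jordan block of order at least two, so the powers of
$T$ are unbounded.
\end{lem}

\section{Main results}\label{sec3}

We first remove the splitting from the hypothesis. The change of variables below
is that of van Bokhoven \cite{vB}.

\begin{thm}\label{cayley}
Let $\Omega$ be a positive diagonal matrix. Condition \eqref{hyp} holds for some
nonsingular $Q$ if and only if $\Omega+\A$ is nonsingular and
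$C=(\Omega+\A)^{-1}(\Omega-\A)$ satisfies $\rho(|C|)<1$. In that case the
solutions of \textup{LCP}$(\sigma,\A)$ are the vectors $\lambda=|x|+x$, where
\begin{equation}\label{ave}
x=C|x|+b
\end{equation}
and $b=-(\Omega+\A)^{-1}\sigma$. All this applies with $\Omega=I$ if some
splitting satisfies \eqref{kdd}.
\end{thm}

\begin{proof}
Assume \eqref{hyp} and take $v>0$ with $|V|v<(I-|U|)v$. By Lemma \ref{nonneg},
$I-U=Q^{-1}(\Omega+\A)$ is nonsingular. Since $C=(I-U)^{-1}V$, we get
\[
|C|v\le(I-|U|)^{-1}|V|v<v .
\]
Conversely, $Q=\Omega+\A$ gives $U=0$ and $V=C$.

The formulas $\lambda=|x|+x$, $w=\Omega(|x|-x)$ give a bijection from $\R^n$
onto the complementary pairs $\lambda,w\ge0$. They turn $w=\A\lambda+\sigma$
into \eqref{ave}. Finally, in \eqref{kdd} we have $\N+I+D_\A=Q-(I+\A)$, so the
matrix there is at least $|U|+|V|$ for $\Omega=I$.
\end{proof}

Once the sign of one unknown in \eqref{ave} is known, that unknown can be
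eliminated. To find a sign, suppose $|C|v\le v$ with $v>0$, and let $t$ be so
large that $y=b+tCv$ satisfies $|y|\le tv$. If $|x-y|\le tv$, then
$\bigl||x|-tv\bigr|\le tv$, so $x\mapsto C|x|+b$ maps the box $|x-y|\le tv$ into
itself. For the least such $t$, some $|y_k|$ equals $tv_k$, and the box lies on
one side of the hyperplane $x_k=0$. This suggests the following method.

\begin{mthd}\label{m1}
The input is $C$, $b$ and a vector $v>0$ with $|C|v\le v$.\\
\textbf{Step 1}: If $b=0$, or no unknowns remain, return $x=0$.\\
\textbf{Step 2}: For each $i$ with $b_i\ne0$ compute
\[
t_i=\frac{|b_i|}{v_i-\sgn(b_i)\,(Cv)_i}\in(0,\infty].
\]
Choose any $k$ with largest $t_k$. Put $s=\sgn(b_k)$ and $\pi=1-sc_{kk}$.\\
\textbf{Step 3}: If $\pi=0$, report that there is no solution. Otherwise put,
for $i,j\ne k$,
\[
c'_{ij}=c_{ij}+\frac{s\,c_{ik}c_{kj}}{\pi},\qquad
b'_i=b_i+\frac{s\,c_{ik}b_k}{\pi},\qquad v'_i=v_i .
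\]
\textbf{Step 4}: Apply the method to $(C',b',v')$. If it reports that there is
no solution, report the same. If it returns $x'=(x_j)_{j\ne k}$, return $x$ with
\begin{equation}\label{back}
x_k=\frac1\pi\Bigl(b_k+\sum_{j\ne k}c_{kj}|x_j|\Bigr).
\end{equation}
\end{mthd}

Next we determine the matrices for which \eqref{bai} can be made to contract in
the $1$-norm.

\begin{thm}\label{class}
The matrix $\A$ is hidden column dominant if and only if the iteration map in
\eqref{bai} is a contraction in the $1$-norm for some $Q$ and $\Omega$. This is
the case whenever \eqref{hyp} holds for some $Q$ and $\Omega$. If $Y$ and
$X=Y\A$ are column dominant, the solutions of \textup{LCP}$(\sigma,\A)$ are the
vectors $\lambda=x_+$, where
\begin{equation}\label{hor}
Xx_+-Yx_-=-Y\sigma .
\end{equation}
\end{thm}

\begin{proof}
We have $Ux+V|x|=(I-2Q^{-1}\A)x_+-(I-2Q^{-1}\Omega)x_-$. The Lipschitz constant
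of this map in the $1$-norm is
\[
L=\max\bigl(\|I-2Q^{-1}\A\|_1,\ \|I-2Q^{-1}\Omega\|_1\bigr).
\]
Indeed, it is at least $L$ by comparing $\pm e_j$ with $0$, and at most $L$
because $\|x_+-y_+\|_1+\|x_--y_-\|_1=\|x-y\|_1$. A matrix $B$ with
$\|I-B\|_1<1$ is column dominant, and positive column scaling preserves column
dominance. So if $L<1$ we may take $Y=Q^{-1}$. Conversely, if $B$ is column
dominant then $\|I-\varepsilon B\|_1<1$ for small $\varepsilon>0$. Thus
$Q^{-1}=\varepsilon Y$ gives $L<1$.

Now assume \eqref{hyp}. Theorem \ref{cayley} and Lemma \ref{nonneg} give $r>0$
with $r^T|C|<r^T$. With $R=\diag(r)$, both matrices $R(I\pm C)$ are column
dominant. For $Y=2R(\Omega+\A)^{-1}$ we have $Y\A=R(I-C)$ and $Y\Omega=R(I+C)$,
as required.

Finally, $Y$ is nonsingular by Lemma \ref{inj}, so \eqref{hor} says that
$x_-=\A x_++\sigma$.
\end{proof}

The left side of \eqref{hor} is a column dominant map with $K=n$ breakpoints. We
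solve any such equation $F(x)=b$ through two unknown vectors $u,l$ and a
parameter $t\ge0$:
\begin{equation}\label{two}
F(u)+F(l)=2b,\qquad \bar F(u)-\bar F(l)=2te .
\end{equation}

\begin{thm}\label{double}
Let $F$ be a column dominant separable piecewise linear map.
\begin{enumerate}
\item[\textup{(a)}] For $t=0$, \eqref{two} holds if and only if $u=l$ and
$F(u)=b$.
\item[\textup{(b)}] Assign a piece of $f_j$ to each $u_j$ and to each $l_j$, and
replace $f_j,\bar f_j$ in \eqref{two} by their affine expressions on these
pieces. The resulting linear system has a unique solution for every $t$, and it
has the form
\begin{equation}\label{line}
u(t)=u^0+tu^1,\qquad l(t)=l^0-tl^1,\qquad u^1>0,\quad l^1>0 .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
(a) The map $\bar F$ is column dominant, hence injective by Lemma \ref{inj}.

(b) Let $J_u$ and $J_l$ be the matrices whose columns are the slopes assigned to
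$u$ and to $l$. Take half the sum and half the difference of the second and
first equations in \eqref{two}. This gives
\[
Z\begin{pmatrix}u\\-l\end{pmatrix}=h+t\begin{pmatrix}e\\e\end{pmatrix},\qquad
Z=\frac12\begin{pmatrix}\cmp{J_u}+J_u&\cmp{J_l}-J_l\\
\cmp{J_u}-J_u&\cmp{J_l}+J_l\end{pmatrix},
\]
where $h$ does not depend on $t$. For $J=J_u$ or $J_l$, the off-diagonal entries
of $\cmp J\pm J$ are nonpositive and the diagonal of $\cmp J-J$ is zero. So $Z$
is a $Z$-matrix. Its column sums are those of $\cmp{J_u}$ and $\cmp{J_l}$, which
are positive. By Lemma \ref{nonneg}, $Z^{-1}\ge0$. Since $Z^{-1}$ has no zero
row, its row sums are positive, and they are the entries of $u^1$ and $l^1$.
\end{proof}

\begin{mthd}\label{m2}
The input is a column dominant separable piecewise linear map $F$ and a vector
$b$.\\
\textbf{Step 1}: For each $j$, assign the rightmost piece of $f_j$ to $u_j$ and
the leftmost piece to $l_j$.\\
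\textbf{Step 2}: Compute \eqref{line} for the assigned pieces.\\
\textbf{Step 3}: Find the least $t^*\ge0$ such that every $u_j(t^*)$ is at least
the left endpoint of its piece and every $l_j(t^*)$ is at most the right
endpoint of its piece. If $t^*=0$, return $u^0$.\\
\textbf{Step 4} (pivot): Choose any one variable for which equality holds in
Step~3. Assign to it the neighbouring piece, on the left for $u_j$ and on the
right for $l_j$. Go to Step 2.
\end{mthd}

\section{Convergence analysis}\label{sec4}

Neither method needs a nondegeneracy assumption, and ties may be broken
arbitrarily.

\begin{thm}\label{elim}
Let $v>0$ and $|C|v\le v$. For every $b$, Method \ref{m1} returns a solution of
\eqref{ave} or correctly reports that none exists. It makes at most $n$ pivots
and $\frac23n^3+O(n^2)$ operations. If $|C|v<v$, it returns the unique solution.
\end{thm}

\begin{proof}
Let $\tau=\max_it_i$, with $\tau=0$ if $b=0$. We claim that, for real $t\ge0$,
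\begin{equation}\label{tau}
t\ge\tau\iff|b+tCv|\le tv .
\end{equation}
Since $|Cv|\le v$, the $i$th inequality on the right is automatic if $b_i=0$. If
$b_i\ne0$, the number $\sgn(b_i)(b+tCv)_i$ is always at least $-tv_i$, and it is
at most $tv_i$ exactly when $t\ge t_i$. This proves \eqref{tau}.

We show by induction on $n$ that the answer of the method is correct, and that
\emph{if $\tau<\infty$ it returns a solution with $|x|\le2\tau v$}. This is
clear when the method stops in Step 1. Otherwise, row $k$ of $|C|v\le v$ gives
\begin{equation}\label{row}
\sum_{j\ne k}|c_{kj}|v_j\le(1-|c_{kk}|)v_k\le\pi v_k .
\end{equation}
In particular $\pi\ge0$. If $\pi=0$, then $c_{kk}=s$ and the rest of row $k$
vanishes. So $\tau=\infty$, and the $k$th equation reads
$sx_k-|x_k|=|b_k|>0$, which has no solution.

Let $\pi>0$. By \eqref{row}, for $i\ne k$,
\[
(|C'|v')_i\le\sum_{j\ne k}|c_{ij}|v_j+|c_{ik}|v_k\le v_i ,
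\]
so the induction hypothesis applies to $(C',b',v')$. Substituting $|x_k|=sx_k$
shows that a vector $x$ with $sx_k\ge0$ solves \eqref{ave} if and only if it
satisfies \eqref{back} and $x'=C'|x'|+b'$.

\smallskip\noindent
Case 1. Suppose $\tau=\infty$. Then $v_k=s(Cv)_k\le(|C|v)_k\le v_k$, so
$sc_{kj}=|c_{kj}|$ for all $j$. Every solution of \eqref{ave} therefore has
$sx_k=(|C||x|)_k+|b_k|>0$. Also, \eqref{back} gives $sx_k>0$ for every $x'$.
Hence the solutions of \eqref{ave} correspond bijectively to those of the
reduced equation, and the answer is correct.

\smallskip\noindent
Case 2. Suppose $\tau<\infty$, and put $y=b+\tau Cv$. Then $|y|\le\tau v$, and
$y_k=s\tau v_k$ because $\tau=t_k$. Consequently
\begin{equation}\label{yk}
b_k+\tau\sum_{j\ne k}c_{kj}v_j=y_k-\tau c_{kk}v_k=\pi y_k .
\end{equation}
For $i\ne k$ it follows that
\[
(b'+\tau C'v')_i=b_i+\tau\sum_{j\ne k}c_{ij}v_j+sc_{ik}y_k=y_i .
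\]
By \eqref{tau} for the reduced equation, its threshold $\tau'$ is at most
$\tau$. So the recursive call returns a solution with $|x'|\le2\tau v'$. This
means that $\bigl||x_j|-\tau v_j\bigr|\le\tau v_j$ for $j\ne k$. From
\eqref{back}, \eqref{yk} and \eqref{row},
\[
|x_k-y_k|=\frac1\pi\Bigl|\sum_{j\ne k}c_{kj}\bigl(|x_j|-\tau v_j\bigr)\Bigr|
\le\tau v_k .
\]
Thus $0\le sx_k\le2\tau v_k$. So $x$ solves \eqref{ave} and $|x|\le2\tau v$,
which completes the induction.

\smallskip
If $|C|v<v$, then $\tau<\infty$ and a solution is returned. Two solutions
satisfy $|x-\tilde x|\le|C||x-\tilde x|$, so they coincide by Lemma
\ref{nonneg}.

With $m$ unknowns left, Step 3 takes $2m^2+O(m)$ operations. The vector $g=Cv$
is computed once and then updated in $O(m)$ operations by
\[
g'_i=g_i-c_{ik}v_k+sc_{ik}(g_k-c_{kk}v_k)/\pi .
\]
The ratios $t_i$ and \eqref{back} also take $O(m)$ operations. Summing over $m$
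gives the stated count.
\end{proof}

\begin{rem}
If $C$ is tridiagonal, so is $C'$, and only the two rows next to $k$ change.
Keeping the ratios $t_i$ in a heap then gives $O(n\log n)$ operations.
\end{rem}

\begin{thm}\label{path}
Let $F$ be a column dominant separable piecewise linear map with $K$
breakpoints. For every $b$, the equation $F(x)=b$ has a unique solution $x^*$.
Method \ref{m2} returns it after at most $K$ pivots and $O(n^3+n^2K)$
operations. At every pivot, $l(t^*)<x^*<u(t^*)$.
\end{thm}

\begin{proof}
We claim that in each round there is a $\bar t>0$ at which all the variables in
\eqref{line} lie in their assigned pieces. In the first round any large $\bar t$
will do, since $u^1,l^1>0$. Suppose the claim holds in some round. Then
$t^*\le\bar t$. As $t$ decreases from $\bar t$ to $t^*$, each $u_j$ moves left
and each $l_j$ moves right, and by Step 3 none leaves its piece. So
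$(u(t),l(t))$ solves \eqref{two} for $t^*\le t\le\bar t$.

If $t^*>0$, equality holds in Step 3 for some variable. The chosen variable is
at the common endpoint of its old and new pieces. By continuity of $F$ and
$\bar F$, the point $(u(t^*),l(t^*))$ solves the new linear system at $t=t^*$.
That system has only one solution, so the claim holds in the next round with
$\bar t=t^*$.

Each variable passes through its pieces in one direction, so the method stops.
By Theorem \ref{double}(a) it stops at $u=l=x^*$ with $F(x^*)=b$, and this
solution is unique by Lemma \ref{inj}.

The segments of the successive rounds join to a continuous path, along which
every $u_j$ is strictly increasing in $t$ and every $l_j$ is strictly
decreasing. Hence $l(t)<x^*<u(t)$ for $t>0$. A pivot on $u_j$ thus uses a
breakpoint of $f_j$ to the right of $x_j^*$, and a pivot on $l_j$ uses one to
the left. No breakpoint is used twice, so there are at most $K$ pivots.

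The affine expressions of all the $f_j$ and $\bar f_j$ take $O(n^2+nK)$
operations, and the first inverse $Z^{-1}$ takes $O(n^3)$. A pivot changes $h$
and one column of $Z$. By the Sherman--Morrison formula, each later round takes
$O(n^2)$ operations.
\end{proof}

For rational data, the entries of the reduced equations in Method \ref{m1} are
entries of Schur complements formed from the input. In Method \ref{m2}, the
entries of $Z$ and $h$ are sums of products of at most two input numbers, up to
a factor $1/2$. By Cramer's rule all the numbers computed have polynomial
length, so both methods are strongly polynomial. We now return to
\eqref{lcp}.

\begin{thm}\label{mainlcp}
Let $\A\in\R^{n\times n}$ and $\sigma\in\R^n$.
\begin{enumerate}
\item[\textup{(a)}] Suppose that \eqref{kdd} holds for some splitting, or that
\eqref{hyp} holds for a given $\Omega$ and some $Q$. Then Method \ref{m1} solves
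\textup{LCP}$(\sigma,\A)$ with at most $n$ pivots and $O(n^3)$ operations in
total. The splitting need not be known.
\item[\textup{(b)}] Suppose that $\A$ is hidden column dominant. Given $Y$,
Method \ref{m2} solves \textup{LCP}$(\sigma,\A)$ with at most $n$ pivots and
$O(n^3)$ operations.
\item[\textup{(c)}] For rational $\A$, one can find such a $Y$, or show that
none exists, in time polynomial in the length of $\A$ alone.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Form $C$ and $b$ as in Theorem \ref{cayley}, put $v=(I-|C|)^{-1}e$, and
apply Theorem \ref{elim}.

(b) Apply Theorem \ref{path} to \eqref{hor}.

(c) As observed by Morris \cite{Mor} for the transposed class, after scaling $Y$
the conditions become
\[
y_{jj}\ge1+\sum_{i\ne j}|y_{ij}|,\qquad
(Y\A)_{jj}\ge1+\sum_{i\ne j}|(Y\A)_{ij}|\qquad(1\le j\le n).
\]
With one auxiliary variable for each absolute value, this is a system of
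$O(n^2)$ linear inequalities.
\end{proof}

The number $1$ in \eqref{kdd} cannot be raised in part (a) without covering
every LCP. Indeed, LCP$(\theta\sigma,\theta\A)$ has the same solutions for all
$\theta>0$, and for this problem with $Q=I+\theta\A$ the matrix in \eqref{kdd}
tends to $I$ as $\theta\to0$. The last theorem treats the boundary itself. Its
part (b) is a variant of the knapsack reduction for $P_0$-matrices in
\cite{KMNY}.

\begin{thm}\label{limit}
\mbox{}
\begin{enumerate}
\item[\textup{(a)}] If the powers of $|C|$ are bounded, then $O(n^3)$ operations
suffice to solve \eqref{ave} or show that it has no solution.
\item[\textup{(b)}] Deciding whether \eqref{ave} has a solution is NP-complete
for integer matrices with $\rho(|C|)=1$ and $\||C|^k\|=O(k)$ as $k\to\infty$.
\item[\textup{(c)}] If the margins in Theorem \ref{path} are only assumed
nonnegative, then $K$ pivots and a number of operations polynomial in $n$ and
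$K$ suffice to solve $F(x)=b$ or show that it has no solution.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Put $T=|C|$, so that $\rho(T)\le1$. A class is critical exactly when its
diagonal block of $I-T$ is singular, and the kernel is then spanned by a
positive Perron vector. So the critical classes and their Perron vectors are
found in $O(n^3)$ operations. Let $\alpha$ be the set of indices with no access
to a critical class, $\beta$ the union of the critical classes, and $\gamma$ the
rest. Then $\rho(T_{\alpha\alpha})<1$ and $\rho(T_{\gamma\gamma})<1$.

The rows in $\alpha$ involve only $x_\alpha$. They determine it uniquely, and
Method \ref{m1} finds it. Substituting $x_\alpha$ leaves an equation of the form
\eqref{ave} on $\beta\cup\gamma$. By Lemma \ref{roth}, a row in a critical class
now involves only the unknowns of that class. Let $v_\beta$ consist of the
Perron vectors, and put
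\[
v_\gamma=(I-T_{\gamma\gamma})^{-1}(T_{\gamma\beta}v_\beta+e)>0 .
\]
With this vector the remaining equation satisfies the hypothesis of Theorem
\ref{elim}.

(b) The problem is in NP, since for given signs it is a system of linear
equations and inequalities. Given positive integers $a_0,a_1,\dots,a_m$,
consider
\begin{gather*}
x_i=|x_i|,\qquad y_i=|x_i|-1,\qquad z_i=|y_i|-1\qquad(1\le i\le m),\\
z_0=\sum_{i=1}^ma_i|x_i|-2a_0,\qquad w=|w|+\sum_{i=0}^m|z_i| .
\end{gather*}
The last equation is solvable exactly when all $z_i$ vanish. This means that
$x_i\in\{0,2\}$ and $\sum_ia_ix_i=2a_0$, which is the subset sum problem. The
matrix $C$ is nonnegative and triangular, with diagonal entries $0$ or $1$. A
walk in its graph meets at most two vertices with loops, namely $w$ and one
$x_i$. Hence $\rho(C)=1$ and $\|C^k\|=O(k)$.

(c) The map $F(x)+\delta x$ is column dominant for $\delta>0$. Run Method
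\ref{m2} on it with $\delta$ as an indeterminate, deciding each comparison by
its outcome for all sufficiently small $\delta>0$. By Cramer's rule, the
quantities compared are quotients of polynomials in $\delta$ of degree $O(n)$.
These polynomials can be computed by interpolation with polynomially many
operations. After at most $K$ pivots we have a vector $x(\delta)$ of rational
functions with $F(x(\delta))+\delta x(\delta)=b$ for small $\delta>0$.

If $x(\delta)$ has no pole at $0$, then $F(x(0))=b$. Conversely, suppose
$F(x^\circ)=b$. Lemma \ref{inj} gives
$\delta\|x(\delta)-x^\circ\|_1\le\|\delta x^\circ\|_1$, so $x(\delta)$ stays
bounded and has no pole at $0$.
\end{proof}

\section{Numerical examples}\label{sec5}

The two examples below are worked in exact arithmetic. They also separate the
results above from the earlier ones. Indices are taken modulo $3$.

\begin{ex}\label{ex1}
Let
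\[
\A=\frac1{37}\begin{pmatrix}91&-96&-72\\-72&91&96\\-96&72&91\end{pmatrix},
\qquad
\sigma=\frac1{37}\begin{pmatrix}2728\\-1368\\-3600\end{pmatrix}.
\]
With $\Omega=I$, Theorem \ref{cayley} gives
\[
C=\frac34\begin{pmatrix}0&1&0\\0&0&-1\\1&0&0\end{pmatrix},\qquad
b=\begin{pmatrix}-23\\-18\\21\end{pmatrix}.
\]
Table \ref{t1} shows Method \ref{m1} with $v=e$. Back substitution yields
$x=(4,-36,24)^T$ and $\lambda=(8,0,48)^T$. The rule of \cite{Rad,RR} selects the
largest $|b_i|$ and would wrongly declare $x_1$ negative.

\begin{table}[ht]
\centering
\caption{Method \ref{m1} on Example \ref{ex1}.}\label{t1}
\smallskip
\begin{tabular}{|c|l|l|c|c|}
\hline
Pivot & Current $b$ & Ratios $t_i$ & $k$ & $s$\\
\hline
1 & $(-23,\,-18,\,21)$ & $(92/7,\,72,\,84)$ & 3 & $+$\\
2 & $(-23,\,-135/4)$ & $(92/7,\,540/7)$ & 2 & $-$\\
3 & $(37/16)$ & $(4)$ & 1 & $+$\\
\hline
\end{tabular}
\end{table}

Neither $\A$ nor any of its principal pivot transforms has an $n$-step vector.
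To see this, let $S=\diag(\pm1)$. Column $j$ of $(I+C)^{-1}(I-CS)$ is $\A e_j$
or $e_j$ according to the sign $s_j$, and a principal pivot only reverses some
of the coordinates $x_j$. So an $n$-step vector would give a vector $d$ for
which the entries of $(I-CS)^{-1}d$ are nonzero, with signs independent of $S$.
The $i$th entry is a positive multiple of
$d_i\pm\frac34d_{i+1}\pm\frac9{16}d_{i+2}$, and all four choices of signs occur.
Hence $|d_i|>\frac34|d_{i+1}|+\frac9{16}|d_{i+2}|$ for all $i$. Summing gives
$1>21/16$, a contradiction.
\end{ex}

\begin{ex}\label{ex2}
Let $\Pi$ be the cyclic shift $(\Pi x)_i=x_{i+1}$ on $\R^3$, and let
$\A=I+a\Pi$ with $a>1$. The matrices
\[
Y=a^2I-(a-1)\Pi+a(a-1)\Pi^2,\qquad Y\A=a^3I+(a^3-a+1)\Pi
\]
are column dominant. Thus three pivots suffice for every $a>1$ and every
$\sigma$.

There is no $n$-step vector, since the sets $\alpha=\{i,i+1\}$ would force
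$p_i>ap_{i+1}$ for all $i$. On the other hand, with $Q=I+\A$ the matrix in
\eqref{kdd} has all row sums equal to $a(4+2a+a^2)/(8+a^3)$. So \eqref{kdd}
holds for $1<a<\sqrt5-1$.

Suppose that some positive row and column scaling of $\A$ has handicap $\kappa$.
By definition \cite{KMNY}, there are then weights $d_i>0$ such that, for all
$z$,
\[
(1+4\kappa)\sum_id_i\bigl(z_i(\A z)_i\bigr)_+\ge
\sum_id_i\bigl(z_i(\A z)_i\bigr)_- .
\]
Taking $z=e_i-e_{i+1}$ gives $(1+4\kappa)d_{i+1}\ge(a-1)d_i$. Summing over $i$
gives $\kappa\ge(a-2)/4$, which is exponential in the length of an integer $a$.

Table \ref{t2} shows Method \ref{m2} applied to \eqref{hor} for $a=2$ and
$\sigma=(-5,-2,1)^T$. The boxes $[l,u]$ shrink to $x^*=(1,2,-3)^T$, so
$\lambda=(1,2,0)^T$.

\begin{table}[ht]
\centering
\caption{Method \ref{m2} on Example \ref{ex2}.}\label{t2}
\smallskip
\begin{tabular}{|c|c|c|l|l|}
\hline
Pivot & $t^*$ & Variable & $l(t^*)$ & $u(t^*)$\\
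\hline
1 & $34/7$ & $u_3$ & $(-61,-1,-202)/14$ & $(87,57,0)/14$\\
2 & $19/4$ & $l_2$ & $(-133,0,-456)/32$ & $(197,128,-2)/32$\\
3 & $95/83$ & $l_1$ & $(0,133,-418)/83$ & $(166,199,-80)/83$\\
End & $0$ & & $(1,2,-3)$ & $(1,2,-3)$\\
\hline
\end{tabular}
\end{table}
\end{ex}

\section{Conclusion}\label{sec6}

The spectral radius conditions \eqref{kdd} and \eqref{hyp} guarantee more than
the convergence of an iteration. They allow the LCP to be solved exactly with
$n$ pivots, at a cost that does not depend on the contraction factor. The same
pivot bound holds for every hidden column dominant matrix, after one linear
program that does not involve $\sigma$.

The bounds assume exact arithmetic. Since the pivot order depends on $\sigma$,
sparsity is not preserved in general. The proofs do not extend to contraction in
the $2$-norm, or to the hidden \emph{row} dominant matrices, which include those
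arising from discounted turn-based stochastic games \cite{HI}.

\end{document}
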